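# The Price of Averaging: Tight Lower Bounds for Local SGD with Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many communication rounds local SGD needs on smooth non-convex functions when all workers share one gradient oracle and the stepsizes and synchronization times may be chosen freely. The answer shows that averaging can do serious harm. Where one worker finds a stationary point in $O(N)$ steps, two or more workers that average periodically can need $\Omega(N^2/\log N)$ steps, under every stepsize schedule and even with server extrapolation.

We also show that a linear speedup with $K$ workers costs $K$ times as many rounds as gradient descent needs iterations. This already happens on a fixed strongly convex function of three variables with Gaussian noise. The communication requirement in the analysis of Stich and Karimireddy, whose dependence on $K$ they expected to be loose, is therefore optimal up to logarithmic factors.

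## 1 Introduction

We study the minimization of an $L$-smooth function $f\colon\mathbb R^d\to\mathbb R$ by $K\ge2$ workers with access to the same stochastic gradient oracle. In local SGD the workers start from a common point $x_0$ and iterate

$$
x_{t+1}^k=\begin{cases}\frac1K\sum_{j=1}^K\bigl(x_t^j-\gamma_tg_t^j\bigr)&\text{if step }t\text{ ends a round},\\ x_t^k-\gamma_tg_t^k&\text{otherwise},\end{cases}\qquad g_t^k=\nabla f(x_t^k)+\xi_t^k. \tag{L-SGD}
$$

The $T$ steps are divided into $R$ rounds of average length $\tau=T/R$.

Our point of departure is Theorem 24 of Stich and Karimireddy (2020), which treats (L-SGD) as a form of delayed SGD. For noise of variance at most $M\|\nabla f\|^2+\sigma^2$ and initial gap $\Delta$, it gives the iteration complexities

$$
O\Bigl(\frac{L\Delta}{\epsilon}\Bigl(\tau K+M+\frac{\sigma^2}{K\epsilon}\Bigr)\Bigr)
\qquad\text{and}\qquad
\tilde O\Bigl(\frac L\mu(\tau K+M)+\frac{\sigma^2}{\mu K\epsilon}\Bigr)
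$$

for non-convex and $\mu$-quasi-convex functions, respectively. In both cases a linear speedup is guaranteed only with $K$ times as many rounds as gradient descent needs iterations. The authors doubted that the dependence on $K$ was optimal. They also observed that, for very long rounds, their estimate falls behind that of a single worker.

We show that the factor $K$ in the number of rounds is necessary, and that on non-convex functions the method itself can fall behind a single worker. Put

$$
N=\frac{L\Delta}{\epsilon},\qquad V=M+\frac{\sigma^2}{\epsilon},\qquad B=1+\frac VK,\qquad \ell(\tau)=\log\Bigl(1+\sqrt{\tau/V}\Bigr). \tag{1}
$$

Gradient descent needs $O(N)$ steps to reach $\|\nabla f\|^2\le\epsilon$, and one SGD worker needs $O(N(1+V))$. For rounds shorter than a small constant times $N(1+V)$, the optimal number of rounds of local SGD turns out to be $\Theta(N\Lambda)$, where

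$$
\Lambda=\frac B\tau+\min\Bigl\{B,\frac1{\ell(\tau)}\Bigr\}. \tag{2}
$$

### 1.1 Main Contributions and Structure

- In Section 4 we prove the lower bound $\Omega(N\Lambda)$ and a matching upper bound. The lower bound covers all non-negative stepsize sequences and unequal round lengths, and it applies to all iterates at once.
- The same construction handles server stepsizes $\eta_r\ge1$. They replace $\min\{B,1/\ell\}$ by $\min\{1,1/\ell\}$ at best. Hence local steps save at most a factor $O(1+\ell(\tau))$ in rounds over mini-batch SGD, until a round is about long enough for one worker to finish alone.
- In Section 5 we show that on strongly convex functions with condition number $\kappa$, the speedup in the stochastic term is at most $O(\min\{K,1+R/\kappa\})$. This holds for $T\ge\kappa K$, all stepsizes up to $1/(2\mu)$, all synchronization times and all averaging weights.

Section 2 fixes the model, and Section 3 collects the tools.

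### 1.2 Related Work

**Upper bounds for local SGD.** The analyses of Stich (2019) and Stich and Karimireddy (2020) were refined by Woodworth et al. (2020). They also showed that on convex functions local SGD retains the guarantee of a single worker (see also Patel et al., 2026). Spiridonoff et al. (2021) save communication by using rounds of growing length.

For non-convex functions and $M=0$, Koloskova et al. (2020) obtain $O(N(1+\sqrt{V/\tau}+V/(K\tau)))$ rounds, and Karimireddy et al. (2020) remove the middle term with a server stepsize. Neither bound goes below $N$ rounds. Luo et al. (2025) do go below $N$ under weak convexity. Our results show that smoothness alone permits only a logarithmic gain.

**Lower bounds.** The closest results are for constant stepsizes on convex functions. Woodworth et al. (2020) prove a drift term $L\sigma^2/(\mu^2T^2)$ in the strongly convex case, a factor $\tau$ below their upper bound. Glasgow et al. (2022) obtain the tight rate for general convex functions. The restriction to constant stepsizes needs to be removed, since schedules change the rate even of gradient descent (Altschuler and Parrilo, 2025).

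Lower bounds that hold for all algorithms (Arjevani et al., 2023; Patel et al., 2022) cannot exceed the cost of a single worker, so they do not detect the slowdown found here.

**Proof techniques.** From Drori and Shamir (2020) we take the interpolation theorem and the idea of hiding an increase of $f$ inside long steps and noise steps. The use of a jump in curvature to turn noise into bias follows Woodworth et al. (2020) and Glasgow et al. (2022). Our upper bound combines a descent lemma of Stich and Karimireddy with a standard Grönwall estimate.

The new ingredient is a smooth function that distinguishes a worker's iterate from an average of iterates. While the workers are apart, it pushes them uphill along a shared coordinate. Averaging then removes their separation but keeps the push.

## 2 Formal Setting

**Assumption 1** ($L$-smoothness). The gradient of $f$ is $L$-Lipschitz, and $f^\star=\inf f$ is finite.

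**Assumption 2** ($(M,\sigma^2)$-bounded noise). A query at $x$ returns $\nabla f(x)+\xi$. The noise is drawn afresh from a distribution that depends only on $x$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le M\|\nabla f(x)\|^2+\sigma^2$.

**Definition 1** (schedule). A schedule consists of stepsizes $\gamma_0,\dots,\gamma_{T-1}\ge0$, a partition of the steps into $R$ non-empty consecutive rounds, and server stepsizes $\eta_1,\dots,\eta_R\ge1$. If round $r$ starts at $x$ and the workers' final points have mean $\bar x$, then the next round starts at $x+\eta_r(\bar x-x)$. The schedule is *plain* if every $\eta_r=1$, which gives (L-SGD).

**Remark 2.** A schedule may depend on all problem parameters and on the horizon, but not on the observed gradients. Our lower bounds concern this family of methods.

Throughout, $c$ and $C$ denote positive absolute constants, and $C$ may change between occurrences.

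## 3 Building Blocks

Fix a smooth non-decreasing function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $h$ with $h(s)=s$ on $[-8,8]$. For $s\ge0$ let $\omega(s)=1-(1-s)_+^2$. This function is non-decreasing, and

$$
\omega(0)=0,\qquad \omega'(s)\ge1\ \text{ for } s\le\tfrac12,\qquad \tfrac34\le\omega(s)\le1\ \text{ for } s\ge\tfrac12 .
$$

### 3.1 An Interpolation Lemma

The first lemma lets us check smoothness two points at a time.

**Lemma 3** (Drori and Shamir, 2020, Theorem 7, building on Taylor et al., 2017). Let $F$ be differentiable and let $\mathcal X\subset\mathbb R^d$ be finite. Suppose that for any two points of $\mathcal X$, some function with $L$-Lipschitz gradient has the same values and gradients as $F$ at both. Then one function $f$ with $L$-Lipschitz gradient has the same values and gradients as $F$ on all of $\mathcal X$, and

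$$
\inf f=\min_{x\in\mathcal X}\Bigl\{F(x)-\frac1{2L}\|\nabla F(x)\|^2\Bigr\}.
$$

The cited theorem assumes an inequality for each pair of points. Every function with $L$-Lipschitz gradient satisfies that inequality, which gives the form above.

### 3.2 A Clock

**Lemma 4.** Let $d_0,\dots,d_{J-1}>0$, $z_0=0$ and $z_{j+1}=z_j-d_j$. There is a $C$-smooth $\theta\colon\mathbb R\to\mathbb R$ with $\theta'(z_j)=1$ for $0\le j\le J$ and $\theta(z_{j+1})-\theta(z_j)=-d_j+d_j^2$ for $j<J$.

*Proof.* Take $\theta(z)=z+\sum_jd_j^2\chi((z_j-z)/d_j)$. The $j$-th summand has second derivative bounded by $\|\chi''\|_\infty$, and its derivatives vanish outside $(z_{j+1},z_j)$. These intervals are disjoint. ∎

### 3.3 Functions That Detect Averaging

Call $y\in\mathbb R^n$ *axial* if it has exactly one non-zero entry. Call it *flat* if it has at least two non-zero entries, all of equal absolute value. An average of $K\ge2$ equally long vectors on distinct axes is flat.

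For $y\neq0$ and $a>0$, let $\alpha(y)=\sum_i\chi(y_i^2/\|y\|^2)$ and

$$
\phi(y)=\alpha(y)\|y\|^2,\qquad \phi_a(y)=\alpha(y)\,a^2\chi(\|y\|/a),\qquad \bar\phi_a(y)=(1-\alpha(y))\,a^2\chi(\|y\|/a).
$$

Set all three functions to zero at the origin.

**Lemma 5.** These functions are non-negative and $C$-smooth, uniformly in $n$ and $a$, and their gradients vanish at $0$. Moreover:

- If $y$ is axial, then $\phi(y)=\|y\|^2$ and $\nabla\phi(y)=2y$, while $\bar\phi_a$ and its gradient vanish at $y$. If also $\|y\|=a$, then $\phi_a(y)=a^2$ and $\nabla\phi_a(y)=0$.
- If $y$ is flat, then $\phi$, $\phi_a$ and their gradients vanish at $y$. If also $\|y\|=a$, then $\bar\phi_a(y)=a^2$ and $\nabla\bar\phi_a(y)=0$.

*Proof.* At most one ratio $y_i^2/\|y\|^2$ exceeds $\frac12$. Thus $0\le\alpha\le1$, $\|\nabla\alpha\|\le C/\|y\|$ and $\|\nabla^2\alpha\|\le C/\|y\|^2$.

The radial factors $\|y\|^2$ and $a^2\chi(\|y\|/a)$ have value, gradient and Hessian bounded by $C\|y\|^2$, $C\|y\|$ and $C$. For the second factor this holds because it vanishes when $\|y\|\le a/2$. By the product rule, each of the three functions has Hessian bounded by $C$ away from the origin and gradient bounded by $C\|y\|$. Smoothness follows.

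The remaining claims follow from $\chi'(1)=0$, together with $(\alpha,\nabla\alpha)=(1,0)$ at axial points and $(\alpha,\nabla\alpha)=(0,0)$ at flat points. ∎

**Lemma 6.** Let $q\ge0$ be $C$-smooth, let $Y\ge1$ and $u_0\in\mathbb R$, and let $g=8h$ or $g=9+8h$. Then

$$
(u,y)\mapsto Y\,\omega\bigl(q(y)/Y\bigr)\,g\bigl((u-u_0)/Y\bigr)
$$

is smooth with an absolute constant.

*Proof.* The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Its blocks are

$$
\omega g''/Y,\qquad \omega'g'\,\nabla q/Y,\qquad g\,\bigl(\omega'\nabla^2q+\omega''\nabla q\nabla q^\top/Y\bigr).
$$

Where $q>Y$, the derivatives of $\omega$ vanish. Elsewhere $\|\nabla q\|^2\le2Cq\le2CY$, since $q$ is smooth and non-negative. ∎

### 3.4 A Descent Lemma

For a plain schedule, let $\tilde x_t$ be the mean of the workers' iterates, and put

$$
G_t=\frac1K\sum_k\mathbb E\|\nabla f(x_t^k)\|^2,\qquad \Xi_t=\frac1K\sum_k\mathbb E\|x_t^k-\tilde x_t\|^2 .
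$$

**Lemma 7** (Stich and Karimireddy, 2020, Lemma 26). Under Assumptions 1 and 2, if $\gamma_t\le\frac K{2L(K+M)}$, then

$$
\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac{\gamma_t}4G_t+\frac{\gamma_t^2L\sigma^2}{2K}+\frac{\gamma_tL^2}2\Xi_t .
$$

## 4 Local SGD on Non-Convex Functions

We use the notation of (1) and (2), assume $V>0$, and put $\Lambda'=B/\tau+\min\{1,1/\ell(\tau)\}$.

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $N\ge1/c$. Fix a schedule with $R$ rounds of average length $\tau$, none longer than $cN(1+V)$. Suppose that either

- the schedule is plain and $R\le cN\Lambda$, or
- the server stepsizes $\eta_r\ge1$ are arbitrary and $R\le cN\Lambda'$.

Then there are a function and an oracle satisfying Assumptions 1 and 2, with $f(x_0)-f^\star\le\Delta$, such that with probability at least $0.99$,

$$
\|\nabla f(x_t^k)\|^2\ge\epsilon\qquad\text{for all }0\le t\le T\text{ and }1\le k\le K .
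$$

**Theorem 9.** Let Assumptions 1 and 2 hold and let $f(x_0)-f^\star\le\Delta$. For $R\ge64N\Lambda$ rounds of length $\tau$, there is a plain schedule with $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\epsilon$. Here $x^{\rm out}$ equals $x_t^k$ with probability proportional to $\gamma_t$.

Changing $\epsilon$ by a constant factor changes $N\Lambda$ by at most a constant factor, so the two theorems match. For $M=0$ the bound with server stepsizes is tight too: take the better of Theorem 9 and the $O(N(1+V/(K\tau)))$ rounds of Karimireddy et al. (2020).

**Remark 10.** The limit on the round length is necessary. By Lemma 7 with $K=1$, a worker with stepsize $1/(8L(1+V))$ finishes alone within $\lceil64N(1+V)\rceil$ steps. A round of that length therefore needs no averaging.

**Remark 11.** Let $V\ge K^2$, $a\ge1$ and $K\ge a/c$. Consider a plain schedule that escapes the conclusion of Theorem 8 within $T\le aNV/K$ steps, that is, with a linear speedup. Since $\ell(\tau)\le\sqrt{\tau/V}$,

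$$
R>cN\min\bigl\{K,\sqrt{V/\tau}\bigr\}\ge cN\min\bigl\{K,\sqrt{KR/(aN)}\bigr\}.
$$

Hence $R=\Omega(KN/a)$. For constant $a$ this is the number of rounds in the guarantee of Stich and Karimireddy.

For $V\ge K^2$, the optimal number of steps passes through three regimes.

| Round length | Optimal $T/N$ | Compared with one worker |
|---|---|---|
| $\tau\le V/K^2$ | $\Theta(V/K)$ | linear speedup |
| $V/K^2\le\tau\le V$ | $\Theta(\sqrt{\tau V})$ | speedup independent of $K$ |
| $V\le\tau\le cNV$ | $\Theta(\tau/\log(1+\tau/V))$ | slowdown |

The table also applies when $\sigma=0$, with $V=M$. It then gives the sharp replacement for the factor $\tau K+M$.

The slowdown needs very little noise. Let $N^{-p}\le V\le1$ for a fixed $p$, and let $\tau=\lfloor cN\rfloor$. One worker needs $O(N)$ steps, while Theorem 8 forces $\Omega(N^2/\log N)$ steps for every $K\ge2$.

Quasi-convexity excludes this behavior. There the single-worker analysis uses the potential $\|x-x^\star\|^2$, whose mean over the workers cannot increase under averaging.

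### 4.1 Proof of Theorem 8

We first build an instance with gradient norm at least $1$, noise of squared norm $V$, and an absolute smoothness constant. We rescale it at the end. Let $b=B$ in the first case of the theorem and $b=1$ in the second.

**Coordinates and noise.** A point consists of two scalars $z,u$ and a block $y_t\in\mathbb R^n$ for every step with $\gamma_t>0$, where $n=50K^2T$. We start at the origin.

In step $t$, the noise of each worker lies in block $y_t$ and is uniform on $\{\pm\sqrt Ve_1,\dots,\pm\sqrt Ve_n\}$. Call an outcome *good* if in every step the $K$ workers draw distinct axes. A bad outcome has probability at most $TK^2/(2n)=0.01$.

The function has the form

$$
F=\theta(z)+u+\sum_{r=1}^R\psi_r,
$$

where $\psi_r$ depends only on $u$ and the blocks of round $r$.

To define $\theta$, list for each round its stepsizes, followed by $\eta_r-1$ times their sum. Delete the zeros and apply Lemma 4 to the resulting sequence. By induction the $z$-coordinate of every iterate is one of the points $z_j$. Thus $\partial_zF=1$ at every iterate.

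**Three types of rounds.** Fix a round with $m$ steps and server stepsize $\eta$, and renumber its steps $0,\dots,m-1$. Put

$$
\Gamma_t=\sum_{s<t}\gamma_s,\qquad Q_t=\sum_{s<t}\gamma_s^2,\qquad \Gamma=\Gamma_m,\qquad Q=Q_m,
$$

$$
Y=1+\Gamma,\qquad S=\frac{V\Gamma^2}{16m},\qquad a_t=\gamma_t\sqrt V,\qquad A=384 .
$$

The round is *active* if

$$
bQ\le2\Gamma\qquad\text{and}\qquad\Gamma\ge A\bigl(\ell(m)+1/b\bigr), \tag{3}
$$

and *passive* otherwise. An active round is *noisy* if $S\ge Y$, and *quiet* otherwise.

Let $u_0$ be the value of $u$ at the start of the round. With sums taken over steps with $\gamma_t>0$, define

$$
\begin{aligned}
\text{passive:}\quad&\psi=\sum_t\bigl(\phi_{a_t}(y_t)+\bar\phi_{\eta a_t/\sqrt K}(y_t)\bigr),\\
\text{noisy:}\quad&\psi=q-8Y\omega(q/Y)\,h\bigl(\tfrac{u-u_0}Y\bigr),&&q=\sum_t\phi_{a_t}(y_t),\\
\text{quiet:}\quad&\psi=-Y\omega(q/Y)\Bigl(9+8h\bigl(\tfrac{u-u_0}Y\bigr)\Bigr),&&q=\sum_t\phi(y_t).
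\end{aligned}
$$

In a noisy round the noise alone separates the workers. In a quiet round, negative curvature amplifies it.

The definition proceeds round by round. Whatever its offset $u_0$, a function $\psi$ vanishes together with its gradient while its blocks are zero, so later rounds do not affect earlier ones. The next lemma shows that $u_0$ is the same for all good outcomes.

**Lemma 12.** Consider a round of local SGD on $F$ under a good outcome. Let $x^-$ be its starting point and $x^+$ the synchronized point that ends it.

1. The coordinate $u$ and the norms of the blocks do not depend on the worker or the outcome. At $x^+$ and at all later iterates, the blocks of this round are flat and $\nabla\psi=0$. If the round is active, then also $\psi=0$ there.
2. Every iterate $x$ in the round satisfies
$$F(x)-\|\nabla F(x)\|^2\ge F(x^-)-C\Bigl(1+\frac m{1+V}\Bigr).$$
3. The progress of the round satisfies
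$$F(x^-)-F(x^+)\le\min\bigl\{2m,\ Km/V,\ 3A(\ell(m)+1/b)\bigr\}.$$

*Proof.* By induction on the rounds, the other functions $\psi_r$ stay constant and have zero gradient during this round. The clock changes by $-\Gamma_t+Q_t$ over the first $t$ steps. Between $x^-$ and $x^+$ it changes by $-\eta\Gamma+Q+(\eta-1)^2\Gamma^2$.

*Passive rounds.* After step $t$, block $y_t$ is axial with norm $a_t$. By Lemma 5 it stays fixed until synchronization. It then becomes flat with norm $\eta a_t/\sqrt K$ and stays fixed again. Also $\partial_uF=1$ throughout. This proves claim 1.

After $t$ steps, $\|\nabla F(x)\|^2=2$ and

$$
F(x)-F(x^-)=\sum_{s<t}\bigl(-2\gamma_s+(1+V)\gamma_s^2\bigr)\ge-\frac m{1+V},
$$

which is claim 2. The progress is

$$
P=2\eta\Gamma-Q-(\eta-1)^2\Gamma^2-\eta^2VQ/K .
$$

Applying $2s-s^2\le1$ to each $\gamma_t$ and to $(\eta-1)\Gamma$ gives $P\le m+1\le2m$. Also

$$
P\le\sum_t\bigl(2\eta\gamma_t-(\eta\gamma_t)^2V/K\bigr)\le Km/V .
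$$

Finally, $P\le2\Gamma-bQ+1/b$ in both cases of the theorem. Since (3) fails, either $2\Gamma-bQ<0$ or $\Gamma<A(\ell(m)+1/b)$. Claim 3 follows.

*Active rounds: the trajectory.* Write $u_t,q_t$ for the values after $t$ steps, and let $\omega_t=\omega(q_t/Y)\in[0,1]$. By induction,

$$
u_{t+1}=u_t+\gamma_t(8\omega_t-1),\qquad-\Gamma_t\le u_t-u_0\le7\Gamma_t. \tag{4}
$$

Indeed, the second relation keeps the argument of $h$ in $[-1,7]$, where $h$ is the identity.

In a noisy round, Lemma 5 gives $\nabla q=0$ along the trajectory. The blocks move only through the noise, and $q_t=VQ_t$.

In a quiet round, the gradient in a block $y$ that is zero or axial equals $-\lambda_ty$, where

$$
\lambda_t=2\omega'(q_t/Y)\bigl(9+8(u_t-u_0)/Y\bigr)\in[0,260].
$$

Each block therefore remains on its axis, and

$$
q_{t+1}=(1+\gamma_t\lambda_t)^2q_t+V\gamma_t^2. \tag{5}
$$

Here $\lambda_t\ge2$ when $q_t\le Y/2$, and $\lambda_t=0$ when $q_t\ge Y$.

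None of these recursions involves the chosen axes or signs. Synchronization thus makes every block flat. At such points $q=0$ and $\nabla q=0$, so $\psi$ and $\nabla\psi$ vanish for every $u$. This proves claim 1.

*Active rounds: local values.* In a noisy round, $\|\nabla F(x)\|^2\le50$, and (4) gives

$$
\begin{aligned}
F(x)-F(x^-)&=-\Gamma_t+(1+V)Q_t+(1-8\omega_t)(u_t-u_0)\\
&\ge-50\Gamma_t+(1+V)Q_t\ \ge\ -\frac{625m}{1+V}.
\end{aligned}
$$

In a quiet round, $\|\nabla F(x)\|^2\le50+260^2Y$ and $F(x)-F(x^-)\ge-2\Gamma-65Y$. It remains to bound $Y$.

From $\Gamma^2/m\le Q\le2\Gamma$ we get $\Gamma\le2m$. If $\Gamma\ge1$, then $S<Y\le2\Gamma$ also gives $V\Gamma\le32m$. Hence $Y\le2+34m/(1+V)$, which proves claim 2.

*Active rounds: no progress.* By (3), every stepsize satisfies

$$
\gamma_t^2\le Q\le2\Gamma/b\le2\Gamma^2/A\le\Gamma^2/64 .
$$

Let $t_1$ and $t_2$ be the first indices with $\Gamma_t\ge\Gamma/4$ and $\Gamma_t\ge\Gamma/2$, respectively. Since no step exceeds $\Gamma/8$,

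$$
\Gamma_{t_2}-\Gamma_{t_1}\ge\Gamma/8,\qquad\Gamma-\Gamma_{t_2}\ge3\Gamma/8 .
$$

The sequence $q_t$ is non-decreasing, and $q_{t_1}\ge VQ_{t_1}\ge S$ by Cauchy–Schwarz.

We claim that $q_{t_2}\ge Y/2$. In a noisy round this is immediate. Suppose it fails in a quiet round. Then $\lambda_t\ge2$ for all $t<t_2$. Using (5), the bound $\log(1+\gamma)\ge\gamma/(1+\gamma)$ and Cauchy–Schwarz,

$$
q_{t_2}\ge S\exp\Bigl(2\sum_{t_1\le t<t_2}\frac{\gamma_t}{1+\gamma_t}\Bigr)\ge S\exp\Bigl(\frac{2(\Gamma/8)^2}{\Gamma+Q}\Bigr)\ge Se^{\Gamma/96}.
$$

With $\ell=\ell(m)$ we have $\sqrt{m/V}=e^\ell-1\le\ell e^\ell$ and $\ell\le\Gamma/A$. Therefore $S\ge\frac{A^2}{16}e^{-2\Gamma/A}$, and

$$
q_{t_2}\ge9216\,e^{\Gamma/192}\ge1+\Gamma=Y,
$$

a contradiction.

It follows that $\omega_t\ge\frac34$ for $t\ge t_2$. By (4),

$$
u_m-u_0\ge6\cdot\tfrac38\Gamma-\Gamma\ge\Gamma .
$$

Between $x^-$ and $x^+$ the coordinate $u$ thus gains at least $\eta\Gamma$, and the clock loses at most $\eta\Gamma$. Since $\psi$ vanishes at both points, $F(x^+)\ge F(x^-)$. This proves claim 3. ∎

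*Proof of Theorem 8.* Let $\mathcal X$ be the finite set of iterates arising from good outcomes.

At each point of $\mathcal X$, at most one active round contributes to $F$ or $\nabla F$. Given two points, we can therefore delete all but at most two of the active terms $\psi_r$ without changing the values or gradients at those points. What remains is $L_0$-smooth for an absolute constant $L_0\ge1$. This follows from Lemmas 4–6, because summing functions of disjoint blocks does not increase their common smoothness constant.

Lemma 3 now gives an $L_0$-smooth function $\hat F$ that agrees with $F$ to first order on $\mathcal X$.

The three bounds in claim 3 of Lemma 12 are non-negative and concave in $m$. By Jensen's inequality, the total progress over any initial sequence of rounds is at most

$$
R\min\bigl\{2\tau,\ K\tau/V,\ 3A(\ell(\tau)+1/b)\bigr\}\le\frac{CR}{B/\tau+\min\{b,1/\ell(\tau)\}}\le CcN .
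$$

Combine this with claim 2, the limit on the round lengths, $cN\ge1$, and $\|\nabla F\|^2=2$ at the final point. Lemma 3 yields $\hat F(0)-\inf\hat F\le CcN$.

Next we define the oracle as a function of the query point. Distinct steps with positive stepsize start at distinct values of $z$. At a point of $\mathcal X$ with such a value, use the noise distribution of that step. Elsewhere use zero noise. Under every good outcome, the run on $\hat F$ coincides with the run analyzed above.

Finally, apply the construction to the stepsizes $L\gamma_t/L_0$, multiply the noise by $\sqrt\epsilon$, and set

$$
f(x)=\frac{L_0\epsilon}L\,\hat F\Bigl(\frac{Lx}{L_0\sqrt\epsilon}\Bigr).
$$

This function is $L$-smooth, and its initial gap is at most $CcL_0\Delta\le\Delta$ for small $c$. Under a good outcome all iterates satisfy $\|\nabla f\|^2\ge\epsilon$. Wherever the noise is non-zero, its squared norm is $\epsilon V=M\epsilon+\sigma^2\le M\|\nabla f\|^2+\sigma^2$. ∎

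### 4.2 Proof of Theorem 9

Write $\ell=\ell(\tau)$. Suppose first that $1/\ell\le B$, and use the constant stepsize

$$
\gamma=\frac1{8L}\min\Bigl\{\frac1B,\frac\ell\tau\Bigr\}.
$$

Lemma 7 applies, and $\gamma L\sigma^2/(2K)\le\epsilon/16$.

The map $x\mapsto x-\gamma\nabla f(x)$ is $(1+\gamma L)$-Lipschitz, and $\Xi_t=\frac1{2K^2}\sum_{j,k}\mathbb E\|x_t^j-x_t^k\|^2$. Within a round we therefore have

$$
\Xi_{t+1}\le(1+\gamma L)^2\,\Xi_t+\gamma^2(MG_t+\sigma^2),
$$

starting from zero. Put $s=\gamma L\tau\le\ell/8$. Then

$$
se^s\le e^{2s}-1\le\tfrac14(e^\ell-1)=\tfrac14\sqrt{\tau/V}.
$$

Unrolling the recursion and summing over a round gives

$$
L^2\sum_t\Xi_t\le\frac{s^2e^{2s}}\tau\sum_t(MG_t+\sigma^2)\le\frac1{16}\sum_t(G_t+\epsilon).
$$

Summing Lemma 7 over all steps, the mean $\bar G$ of the $G_t$ satisfies

$$
\frac7{32}\bar G\le\frac\Delta{\gamma T}+\frac3{32}\epsilon .
$$

Since $\gamma T\ge R/(8L\Lambda)\ge8\Delta/\epsilon$, we get $\bar G\le\epsilon$.

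If instead $B<1/\ell$, use stepsize $\gamma=1/(8LB)$ in the first step of each round and zero otherwise. Then $\Xi_t=0$ whenever $\gamma_t>0$, and $\gamma R\ge8\Delta/\epsilon$. By Lemma 7, the mean of $G_t$ over these steps is at most $4(\epsilon/8+\epsilon/16)\le\epsilon$. ∎

## 5 Local SGD on Strongly Convex Functions

The factor $K$ in Remark 11 does not rely on non-convexity, high dimension or unusual noise. In this section a single instance is hard for all schedules.

**Theorem 13.** Let $\kappa=L/\mu\ge4$ and $D,\sigma>0$. There are an $L$-smooth, $\mu$-strongly convex function $f\colon\mathbb R^3\to\mathbb R$, a starting point at distance $D$ from its minimizer, and additive Gaussian noise of total variance $\sigma^2$ with the following property. For all $K$, all $T\ge\kappa K$, every plain schedule with $\gamma_t\le1/(2\mu)$, and every fixed convex combination $\hat x$ of the iterates,

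$$
\mathbb Ef(\hat x)-f^\star\ge c\,\min\Bigl\{\mu D^2,\ \frac{\sigma^2}{\mu T}\Bigl(\frac1K+\frac\kappa{R+\kappa}\Bigr)\Bigr\}.
$$

**Remark 14.** Applied to each iterate separately, the theorem also covers an output drawn at random with fixed probabilities. The permitted stepsizes extend to $\kappa/4$ times the usual stability limit $2/L$.

An error of at most $a\sigma^2/(\mu KT)$, if it is below $c\mu D^2$, thus requires $R\ge\kappa(cK/a-1)$. The condition $T=\tilde\Omega(\kappa\tau K)$ of Stich and Karimireddy is optimal up to logarithms in each of $\kappa$, $\tau$ and $K$. For smaller $R$, the stochastic terms match the upper bound of Woodworth et al. (2020) up to a logarithm.

Taking $\mu=2\epsilon/(cD^2)$ gives the corresponding statement for general convex functions. Under the theorem's conditions, a linear speedup at accuracy $\epsilon$ requires $\Omega(KLD^2/\epsilon)$ rounds for large $K$.

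### 5.1 Proof of Theorem 13

Let $\beta=2/\sqrt\kappa\le1$, and define

$$
f(u,y,v)=\frac\mu2(u^2+y^2)+\mu v^2+\frac L8\Bigl((y-\beta u)_+^2+(-y-\beta u)_+^2\Bigr).
$$

The last term is convex, with Hessian at most $\frac L2\operatorname{diag}(\beta^2,1,0)$. Thus $f$ is $\mu$-strongly convex and $L$-smooth, with minimum $0$ at the origin. We start at $(D,0,0)$. The noise is $(0,\zeta,\zeta')$, with independent $\zeta,\zeta'\sim\mathcal N(0,\sigma^2/2)$.

The last term forms a wedge that opens toward positive $u$, and

$$
-\partial_uf\ge-\mu u+\frac{L\beta}4\bigl(|y|-\beta u\bigr)=-2\mu u+\frac{\mu\sqrt\kappa}2|y|. \tag{6}
$$

Spread in $y$ therefore causes bias in $u$, which relaxes slowly. We first bound this spread from below. By symmetry, expectations do not depend on the worker, so we omit its index.

**Lemma 15.** Let steps $s_0<t$ belong to the same round, with $\sum_{s_0<s<t}\gamma_s\le1/(2L)$. Then

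$$
\mathbb E|y_t|\ge\frac\sigma4\Bigl(\sum_{s_0\le s<t}\gamma_s^2\Bigr)^{1/2}.
$$

*Proof.* Since $\partial_yf=0$ at $y=0$, we have $|y-\gamma_s\partial_yf|\ge\rho_s|y|$, where $\rho_s=(1-\gamma_sL)_+$.

If $\varphi$ is even and convex, so is $\tilde\varphi(a)=\mathbb E\varphi(a-\gamma_s\zeta)$. In particular, $\tilde\varphi$ is non-decreasing in $|a|$, which gives $\mathbb E\varphi(y_{s+1})\ge\mathbb E\tilde\varphi(\rho_sy_s)$. The function $a\mapsto\tilde\varphi(\rho_sa)$ is again even and convex.

Iterate backward from $\varphi=|\cdot|$, and bound the last function below by its value at zero. This gives $\mathbb E|y_t|\ge\mathbb E|Z|$ for the Gaussian

$$
Z=\sum_{s_0\le s<t}\gamma_s\zeta_s\prod_{s<s'<t}\rho_{s'} .
$$

Each product is at least $\frac12$. Hence $\mathbb E|Z|\ge\frac\sigma{2\sqrt\pi}(\sum_s\gamma_s^2)^{1/2}$. ∎

*Proof of Theorem 13.* Let $w_j$ be the total weight that $\hat x$ places on iterates of time $j$. The influence of step $t$ on the output is

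$$
p_t=2\mu\gamma_t\sum_{j>t}w_j\prod_{t<s<j}(1-2\mu\gamma_s)\in[0,2\mu\gamma_t].
$$

By telescoping, $p^\circ:=1-\sum_tp_t=\sum_jw_j\prod_{s<j}(1-2\mu\gamma_s)\ge0$.

Averaging preserves $\mathbb Eu_t$, so unrolling (6) gives

$$
\mathbb E\hat u\ge p^\circ D+\frac{\sqrt\kappa}4\sum_tp_t\,\mathbb E|y_t| .
$$

The coordinate $\hat v$ is linear in the noise, and the coefficients of the $K$ noise variables from step $t$ sum to $-p_t/(2\mu)$. By Cauchy–Schwarz, $\mathbb E\hat v^2\ge\frac{\sigma^2}{8\mu^2K}\sum_tp_t^2$. Consequently,

$$
\mathbb Ef(\hat x)\ge\frac\mu2\Bigl(p^\circ D+\frac{\sqrt\kappa}4\sum_tp_t\,\mathbb E|y_t|\Bigr)^2+\frac{\sigma^2}{8\mu K}\sum_tp_t^2. \tag{7}
$$

If $p^\circ\ge\frac12$, we are done. Otherwise $\sum_tp_t\ge\frac12$, and the last term is at least $\sigma^2/(32\mu KT)$. It remains to obtain a bound of order $\kappa\sigma^2/(\mu TR')$, where $R'=R+\kappa$.

Let $n=\lceil T/R'\rceil$. Since $R'\le2T$, we have $n\le3T/R'$. Cut the rounds into a total of at most $2R'$ consecutive pieces, each with at most $n$ steps. Let $P_t$ be the sum of $p_s$ over the steps preceding $t$ in its piece.

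If these preceding stepsizes sum to at most $1/(2L)$, apply Lemma 15 to all of them; their sum is at least $P_t/(2\mu)$. Otherwise apply it to their shortest suffix with sum exceeding $1/(2L)$. In either case, Cauchy–Schwarz gives

$$
\mathbb E|y_t|\ge\frac\sigma{8\mu\sqrt n}\min\Bigl\{P_t,\frac1\kappa\Bigr\}. \tag{8}
$$

Call step $t$ *early* if $P_t<1/(16R')$. The early steps form a prefix of each piece. Excluding the last early step of each piece, their total influence is at most $\frac18$. There are two cases.

- The last early steps have total influence at least $\frac18$. There are at most $2R'$ of them, so $\sum_tp_t^2\ge1/(128R')$. By (7) and $T\ge\kappa K$,
$$\mathbb Ef(\hat x)\ge\frac{\sigma^2}{1024\,\mu KR'}\ge\frac{\kappa\sigma^2}{1024\,\mu TR'} .$$
- Otherwise, the steps that are not early have total influence at least $\frac14$. Since $1/(16R')\le1/\kappa$, inequalities (7) and (8) give
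$$\mathbb Ef(\hat x)\ge\frac\mu2\Bigl(\frac{\sqrt\kappa\,\sigma}{2048\,\mu\sqrt n\,R'}\Bigr)^2\ge\frac{\kappa\sigma^2}{6\cdot2048^2\,\mu TR'} .$$

Taking the mean of the resulting bound and $\sigma^2/(32\mu KT)$ completes the proof. ∎

## 6 Conclusion

The error-feedback analysis of local SGD already gives the right number of rounds for a linear speedup, and the schedules covered here cannot reduce it. On non-convex functions, formula (2) gives the optimal complexity for all noise levels and numbers of workers. It includes a regime in which averaging makes the method polynomially slower than a single worker.

Some cases remain outside our proofs. We do not treat stepsizes that adapt to the gradients, momentum, or server stepsizes below one. Theorem 8 uses a high-dimensional instance tailored to the schedule, and Theorem 13 excludes steps longer than $1/(2\mu)$. It would be particularly useful to know whether server momentum can avoid the non-convex slowdown.
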